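# Energy-Based Transformers Become Autoregressive When They Think: A Threshold for the Length of the Thinking Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy-based model (EBM) can be rewritten as an autoregressive model (ARM), but the rewriting uses a value function that sums over all continuations. We determine how long a latent thinking trace must be to take the place of this sum. Let the energy be a smooth, bounded-norm, bidirectional Transformer on $T$ tokens, each of whose heads averages over at least $A$ positions. At every fixed temperature, an efficient left-to-right ARM with $O(\frac TA\log(eA))$ thinking bits approximates the EBM within KL divergence $O(\frac TA\log(eA))$. With $(T/A)^{1-\eta}$ bits, the divergence can be $\Omega(T)$. This lower bound is unconditional for bounded causal Transformers of any width, and it extends to all efficient ARMs under a sparse parity assumption. Under that assumption, longer traces cannot improve the exponent of our error bound. The construction reuses the weights of the EBM and computes no value function.

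## 1. Introduction

An EBM scores a whole response at once, whereas an ARM commits to one token at a time. Blondel et al. (2025) showed that the two classes coincide in function space: the logits of the ARM are the immediate rewards of the EBM plus a soft value function. For models of limited size the equivalence can fail, because the value function can be hard to compute (Lin et al., 2021).

Blondel et al. leave open what latent thinking traces add to the expressivity of ARMs. We study the quantitative form of this question. How long must an efficient ARM think in order to match a Transformer EBM?

The answer is the sequence length $T$ divided by the attention span $A$. Write $s=T/A$, and let $A$ be a fixed power $T^\alpha$ with $0<\alpha<1$. For every $\eta>0$, the worst-case divergence from the EBM to the best efficient ARM behaves as follows.

| Thinking bits | $\mathrm{KL}(\text{EBM}\,\Vert\,\text{ARM})$ | Status |
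|---|---|---|
| at most $s^{1-\eta}$ | at least $T/20$ | unconditional for bounded Transformers, otherwise under Assumption 1 |
| $O(s\log A)$ | $O(s\log A)$ | unconditional |
| any polynomial number | at least $s^{1-\eta}$ | under Assumption 1 |

The first row applies even to ARMs with subexponential computation per token. The trace therefore matters as a latent variable, and a polynomially larger network cannot replace it.

**Contributions.**

- We show that the value function can be dropped if the ARM first writes an outline in random order (Proposition 1). With full attention, the total cost is $O(\log T)$ nats.
- We compress the trace to $O(s\log(eA))$ bits at the same order of error (Proposition 2). Both results also apply to any data that the energy fits in pseudo-likelihood.
- We compare the two models response by response, and hence on every data distribution (Proposition 3). This result also allows sharp short-range heads.
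- We prove that the exponents of the trace length and of the error are optimal, in the senses given in the table (Propositions 4 and 5).

**Notation.** Responses $y$ have fixed length $T\ge2$ over a vocabulary $[V]$ with $V\ge2$. Prompts $x$ lie in a finite set $\mathcal X$. We write $y_S$ for the tokens in positions $S$, together with those positions, and $y_{-i}$ for all tokens but the $i$-th. Unless stated otherwise, $C$ is a constant that depends only on the depth $L$ and the bound $B$ defined below. It does not depend on the width, the vocabulary, $T$ or $A$. We assume $\log(|\mathcal X|V)\le T^B$, which allows prompts of polynomial length. We set
$$s=T/A,\qquad K=s(1+\log A).$$
For $1\le A\le T$ we have $\max(s,\,1+\log T)\le K\le T$.

## 2. Transformer EBMs and thinking ARMs

### 2.1 Energy-based models

**Model definition.** A network starts from states $h_t^0=\mathrm{emb}_t(y_t)\in\mathcal K_0$. For $\ell=1,\dots,L$, it computes
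$$u_t^\ell=\sum_{j}P^\ell_{tj}\,\psi^\ell_{tj}(h_t^{\ell-1},h_j^{\ell-1}),\qquad h_t^\ell=\phi_t^\ell(h_t^{\ell-1},u_t^\ell).\tag{1}$$
Each *pattern* $P^\ell$ is a row-stochastic matrix. The maps have the form $\psi^\ell_{tj}:\mathcal K_{\ell-1}^2\to\mathcal U_\ell$ and $\phi^\ell_t:\mathcal K_{\ell-1}\times\mathcal U_\ell\to\mathcal K_\ell$.

The network has *bound* $B\ge1$ if two conditions hold:

- The sets $\mathcal K_\ell$ and $\mathcal U_\ell$ are convex and lie in centered Euclidean balls of radius $B$, in any dimension.
- The derivatives of $\psi$ and $\phi$ are bounded by $B$ and are $B$-Lipschitz, in operator norm.

The last states are scalars. Everything may depend on $x$, which we often omit. The EBM is
$$R(x,y)=\sum_t h_t^L,\qquad p(y|x)\propto\exp R(x,y).$$

**Attention span.** A layer has *span* $A\in[1,T]$ if, for all $t$ and $j$,
$$P_{tj}\le 1/A,\qquad \sum_{t'}P_{t'j}\le B,\qquad P_{tj}\le B\,P_{tt}.$$
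Full attention has span $T$. Any $A$-regular mask that contains the diagonal has span $A$. In Section 3, every layer has span $A$.

**Relation to Transformers.** Consider a softmax head with weights proportional to $P_{tj}\exp\langle W_Qh_t,W_Kh_j\rangle$, where $P$ encodes the mask and the positional bias. It has the form (1) with
$$\psi=\exp\langle W_Qh_t,W_Kh_j\rangle\,(W_Vh_j,\,1),$$
and with $\phi$ dividing by the last coordinate. Residual connections, smooth MLPs and regularized normalization go into $\phi$. Several heads are handled by consecutive layers that store their outputs. For a network run on the concatenation of $x$ and $y$, we count the prompt positions in $T$ and let their embeddings ignore $y$.

Since $B$ is arbitrary, so is the temperature. The class includes low-temperature Curie–Weiss models, on which Gibbs sampling mixes exponentially slowly.

**Partial sequences.** For $S\subseteq[T]$, let $R_S(y_S)$ be the same network run on the positions in $S$ alone. Each row of each pattern is restricted to $S$ and renormalized, and the outputs are summed over $S$.

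### 2.2 Autoregressive models with a thinking trace

**Model definition.** An ARM with $k$ thinking bits first draws a trace $z\in\{0,1\}^k$ and then writes the response from left to right. Only the response is scored:
$$q(y|x)=\sum_z q(z|x)\prod_{t=1}^Tq(y_t|x,z,y_{<t}).$$

**Two restrictions.** An ARM is *efficient* if each step takes polynomially many arithmetic operations and evaluations of the functions $R_S$.

An ARM over a binary vocabulary is *bounded* if, for each $z$, its response logits are the outputs of a network (1) applied to $(\mathtt{BOS},y_1,\dots,y_{T-1})$. This network has fixed depth $L'$ and fixed bound $B'$. Its patterns are arbitrary lower-triangular stochastic matrices, with no span condition. Its width is unrestricted, and it may be a different network for each $z$.

## 3. From the energy to a next-token rule

### 3.1 Dropping the value function

Fix an order of the positions. The increments $R_{S\cup\{i\}}-R_S$ along this order add up to $R$, so they can serve as immediate rewards. The exact next-token logits are these rewards plus the soft value of the next state. We keep only the rewards.

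Changing one token changes $R$ by at most a constant $M=M(B,L)$ (Lemma 1). For $i\notin S$, define
$$g_i(a|y_S)=\mathrm{clip}_{[-M,M]}\big(R_{S\cup\{i\}}(y_S,a)-R_{S\cup\{i\}}(y_S,1)\big),$$
$$\pi_i(\cdot|y_S)=\operatorname{softargmax}\,g_i(\cdot|y_S).$$
When $S=[T]\setminus\{i\}$, this is exactly the conditional $p_i(\cdot|y_{-i})$ of the EBM.

**The outline ARM.** For $1\le m\le T$, the ARM $q_m$ works in two phases.

1. *Think.* Start with $S=\varnothing$. Repeat $m$ times: choose a uniform position $i\notin S$, draw $y_i\sim\pi_i(\cdot|y_S)$, write $(i,y_i)$ in the trace, and add $i$ to $S$.
2. *Respond.* For $t=1,\dots,T$, copy $y_t$ if $t\in S$. Otherwise draw it from $\pi_t(\cdot|y_S)$.

For a distribution $\rho$ on responses, let
$$\mathcal I(\rho)=\sum_i\mathbb E_{Y\sim\rho}\,\mathrm{KL}\big(\rho_i(\cdot|Y_{-i})\,\Vert\,p_i(\cdot|Y_{-i})\big).$$
This is the excess pseudo-likelihood loss of $R$ on data $\rho$. In particular, $\mathcal I(p)=0$.

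> **Proposition 1 (Outline bound).** For every prompt and every distribution $\rho$,
> $$\mathrm{KL}(\rho\,\Vert\,q_m)\le 2\,\mathcal I(\rho)+C\,(K+sT/m).$$

A proof is given in Appendix A.2. Predicting a token from all the others requires only an energy difference. A random set of $j$ tokens estimates that difference with squared error $O(s/j)$, and these errors add up to $O(K)$.

With full attention and $m=T$, we obtain $\mathrm{KL}(p\Vert q_T)=O(\log T)$. In general, an outline of $s/\varepsilon$ tokens loses $O(\varepsilon+\log(eA)/A)$ nats per token.

**Computational cost.** Each token requires $V$ forward passes of the EBM on a partial sequence. There is no distillation step. Pseudo-likelihood involves no partition function, so neither fitting $R$ nor generating from $q_m$ requires one.

### 3.2 Compressing the trace

Proposition 1 reaches error $O(K)$ only when the outline is almost as long as the response. Our main upper bound reaches it with a short trace.

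> **Proposition 2 (Short traces suffice).** There is an efficient ARM $q$ with at most $CK$ thinking bits such that, for every prompt and every distribution $\rho$,
> $$\mathrm{KL}(\rho\,\Vert\,q)\le C\,(\mathcal I(\rho)+K).$$
> In particular, $\mathrm{KL}(p\Vert q)\le CK$. The trace is uniformly distributed. Given the trace, the response tokens are independent and have logits in $[-M,M]$.

A proof is given in Appendix A.3. The trace is a short seed, from which the ARM reconstructs a run of the thinking phase above. For a binary vocabulary, this ARM is bounded as well as efficient, so both of our lower bounds below apply to its class.

## 4. Theoretical analysis

### 4.1 Arbitrary data distributions

In function space, ARMs match the risk of EBMs on all data. We now prove a counterpart for efficient models. Call a layer *short-range* if $P_{tj}=0$ whenever $|t-j|>B$. Convolutions and previous-token heads are examples.

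> **Proposition 3 (Comparison of risks).** Suppose that each layer of $R$ has span $A$ or is short-range. For every fixed $\varepsilon\in(0,1]$, there is an efficient ARM with $k\le C_\varepsilon\,s\log(eVA)$ thinking bits such that, for all $x$ and $y$,
> $$-\log q(y|x)\le-\log p(y|x)+\varepsilon T+k.$$
> Here $C_\varepsilon$ depends only on $B$, $L$ and $\varepsilon$. Without short-range layers, $C_\varepsilon=C\varepsilon^{-4}$.

See Appendix A.4 for a proof. Taking expectations compares the two risks under any data distribution, however badly the EBM is specified.

### 4.2 Shorter traces fail

To cover all architectures, we use a subexponential form of the sparse learning parity with noise (LPN) assumption.

> **Assumption 1 (Sparse LPN).** For all $c>0$ and $\eta\in(0,1)$, the following holds for all large $d$ and then all large $n$. Draw $N=n\lceil n^c\rceil$ independent uniform $d$-subsets $E_t\subseteq[n]$. Let $\mathcal N$ be the law of $(\prod_{b\in E_t}\xi_b)_{t\le N}$ for uniform $\xi\in\{\pm1\}^n$, after each entry is flipped independently with probability $1/4$. With probability at least $1/2$ over the sets, no Boolean circuit of size $\exp(n^{1-\eta})$ distinguishes $\mathcal N$ from the uniform law with advantage $0.01$.

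Assumptions of this kind appear in Alekhnovich (2003) and Applebaum et al. (2017). They are supported by the sum-of-squares lower bounds of Kothari et al. (2017).

> **Proposition 4 (Linear loss below the threshold).** Fix $\alpha,\eta\in(0,1)$. There are a constant $B$ and, for infinitely many $T$, a one-layer energy with bound $B$, binary vocabulary, no prompt and span $A=\Theta(T^\alpha)$, with the following property. For large $T$, an ARM with at most $s^{1-\eta}$ thinking bits satisfies
> $$\mathrm{KL}(p\Vert q)\ge T/20$$
> in each of these cases:
>
> (a) The ARM is bounded, with any fixed $B'$ and $L'$.
>
> (b) Assumption 1 holds, and circuits of size $\exp(s^{1-\eta})$ compute its next-token probabilities to accuracy $10^{-3}$.

A proof is given in Appendix A.5. In the hard EBM, the second half of the response spells out a plan of $s/2$ bits, and the first half consists of noisy parities of that plan. An ARM that writes the plan in its trace predicts the first half easily. With a much shorter trace, it does hardly better than guessing.

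### 4.3 Limits of longer traces

> **Proposition 5 (Error floor).** Suppose that Assumption 1 holds, and fix $\alpha,\eta\in(0,1)$. There are constants $B$ and $c'>0$ and, for infinitely many $T$, a one-layer energy with bound $B$ and span $A=\Theta(T^\alpha)$, together with a prompt distribution, with the following property. Every $q$ sampled by a randomized circuit of size $\exp(s^{1-\eta})$ satisfies
> $$\mathbb E_X\,\mathrm{KL}\big(p(\cdot|X)\Vert q(\cdot|X)\big)\ge s^{1-\eta},\qquad \mathbb E_X\,\mathrm{KL}\big(q(\cdot|X)\Vert p(\cdot|X)\big)\ge c'T.$$

See Appendix A.6 for a proof. The first divergence is the excess risk of supervised learning, and the bound shows that Proposition 2 has the right exponent. The second is the suboptimality in maximum entropy reinforcement learning. Thinking closes the per-token gap for the first objective, but in the worst case it cannot do so for the second.

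## 5. Related work

**ARMs and EBMs.** Blondel et al. (2025) bound the divergence in terms of the error in approximating the optimal logits, and then invoke universal approximation. Lin et al. (2021) give complexity-theoretic separations between efficient ARMs and both EBMs and latent-variable models. Neither work quantifies the trace length needed to close the gap. Risteski and Vuong (2026) prove that learning to sample from Ising models is hard. Our use of ferromagnetic blocks to store bits is a standard gadget, which they also use.

**Thinking and generation order.** Much of the theory of chain of thought treats the trace as extra computation (Merrill and Sabharwal, 2024), with length lower bounds for restricted models (Amiri et al., 2025; Tomlinson et al., 2026). Bachmann and Nagarajan (2024) exhibit planning failures of teacher forcing, and Kim et al. (2025) use planted constraint problems to show that some generation orders are hard. Our constructions have empirical relatives in random-order generation (Uria et al., 2014), the insertion of future tokens (Thankaraj et al., 2025) and seed conditioning (Nagarajan et al., 2025).

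**Mean-field approximation.** The closest mathematical results decompose Gibbs measures into nearly product measures (Eldan and Gross, 2018; Austin, 2019; Eldan, 2020). For Ising models of degree $A$ with couplings $O(1/A)$, the related free-energy bounds of Jain et al. (2019) and Augeri (2021) have order $T/A^{1/3}$ and $T/\sqrt A$. Proposition 2 gives an efficiently computable mixture of products with KL error $O(T\log(eA)/A)$, for deep energies. Koehler et al. (2022) sample pairwise models to high accuracy, in time exponential in the number of outlying eigenvalues.

Several ingredients come from earlier work. Greedy assignment in random order is used by Mathieu and Schudy (2008) for dense Max-Cut. Comparing conditioning on a subset with conditioning on all other coordinates is the method of dual total correlation (Austin, 2019, 2020). The proof of Proposition 3 uses the convex hull of gradients, as in Augeri (2020), and Maurey's empirical method.

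**Pseudo-likelihood.** Converting $\mathcal I(\rho)$ into a bound on $\mathrm{KL}(\rho\Vert p)$ requires approximate tensorization of entropy (Koehler et al., 2023), which fails badly for multimodal laws (Cai and Shi, 2026). Propositions 1 and 2 avoid this requirement because they bound the divergence to $q$.

## 6. Conclusion

**Significance of this work.** For the Transformer energies considered here, a thinking trace can replace the soft value function in supervised learning. The worst-case length required is $(T/A)^{1\pm o(1)}$. Below it, a constant loss per token remains. Above it, the total loss falls to nearly the smallest value that efficient generation permits.

**Limitations.** Our constants grow rapidly with the depth and the range of the attention logits. The model excludes sharp long-range heads and attention sinks. The ARM of Proposition 2 calls the energy network polynomially many times, and we do not show that it is a shallow Transformer. The lower bounds are worst-case statements, and their $B$ depends on $\alpha$ and $\eta$. We report no experiments.

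## Appendix A. Proofs

### A.1 Lemmas

Put $\beta_j=\min(1,s/j)$, so that $\sum_{j\le T}\beta_j\le K$. For $g\in\mathbb R^V$, let $|g|^2=V^{-1}\sum_ag(a)^2$. For an array $G=(G_i)_{i\le T}$ of such vectors, let $\|G\|^2=\sum_i|G_i|^2$. Define
$$G(y_S)=\big(g_i(\cdot|y_{S\setminus\{i\}})\big)_{i\le T},\qquad G(y)=G(y_{[T]}).$$

We use the Donsker–Varadhan inequality and the data processing inequality for an event $E$:
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\Vert\nu)+\log\mathbb E_\nu e^f,\tag{2}$$
$$\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu\Vert\nu)+\log2.\tag{3}$$
For $g,g'\in[-M,M]^V$, we also have
$$\chi^2(\operatorname{softargmax}g\,\Vert\,\operatorname{softargmax}g')\le C|g-g'|^2.\tag{4}$$
Indeed, all probabilities are at least $e^{-2M}/V$, and those of token $a$ differ by at most $C(|g(a)-g'(a)|+|g-g'|)/V$.

> **Lemma 1 (Stability under subsampling).** Changing one token changes $R$ by at most $M(B,L)$. Moreover, for all $y,i,a$ and a uniform $(j-1)$-subset $S$ of $[T]\setminus\{i\}$,
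> $$\mathbb E\,\big(g_i(a|y_S)-g_i(a|y_{-i})\big)^2\le C\beta_j.$$

*Proof.* Regard $R$ as a function of arbitrary input states in $\mathcal K_0$, and let $\lambda_t^\ell=\partial R/\partial h_t^\ell$. Then $\lambda^L_t=1$. With $\kappa_t=(\partial_2\phi_t)^\top\lambda_t^\ell$, backpropagation gives
$$\lambda_t^{\ell-1}=(\partial_1\phi_t)^\top\lambda_t^\ell+\sum_lP_{tl}(\partial_1\psi_{tl})^\top\kappa_t+\sum_lP_{lt}(\partial_2\psi_{lt})^\top\kappa_l.\tag{5}$$
Row and column sums are bounded, so $\|\lambda_t^\ell\|\le C$. Integrating $\lambda_i^0$ along the segment between two embeddings proves the first claim.

Let $\delta=j/T$ and $\epsilon^2=s/j=1/(\delta A)$. If $\epsilon>1$, clipping proves the second claim, so assume $\epsilon\le1$. Let $U$ be a uniform $j$-subset of $[T]$. The network on $U$ obeys (1) and (5), with sums restricted to $U$ and each $P_{tl}$ replaced by
$$\frac{P_{tl}}{\delta N_t},\qquad N_t=\delta^{-1}\sum_{l\in U}P_{tl}.$$

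Consider a quantity $X$ of this network, indexed by at most two positions and defined when they lie in $U$. Let $\bar X$ be its deterministic, bounded counterpart in the full network. Write $X\approx\bar X$ if, for all integers $r,f\ge2$,
$$\mathbb E\big[\|X-\bar X\|^r\mid F\subseteq U\big]\le C_{r,f}\,\epsilon^r$$
whenever $F$ contains the indices of $X$ and $|F|\le\min(f,j)$. The constants must be uniform over indices and inputs. We establish three rules.

*(i) Lipschitz maps and products preserve $\approx$.* For products, this follows from Hölder's inequality and $\epsilon\le1$.

*(ii) Weighted sums of vectors preserve $\approx$.* Suppose that $0\le c_l\le\delta\epsilon^2$, that $\sum_lc_l\le B$, and that $X_{tl}\approx\bar X_{tl}$. We claim that
$$\delta^{-1}\sum_{l\in U}c_lX_{tl}\approx\sum_lc_l\bar X_{tl}.$$

First take $X=\bar X$, with no conditioning. A convex function of a vector sum has no larger mean under sampling without replacement than with replacement (Hoeffding, 1963; Gross and Nesme, 2010). With replacement, we have $j$ independent vectors of norm at most $C\epsilon^2$. Their total second moment is at most $C\sum_lc_l^2/\delta\le C\epsilon^2$. By Rosenthal's inequality in Hilbert space (Pinelis, 1994), the $L^r$ norm of the centered sum is at most $C_r$ times the sum of its standard deviation and the bound on its terms. This is $O(\epsilon)$.

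To condition on $F\subseteq U$, start from an unconditioned set $U_0$. Take $F$ together with a uniform $(j-|F|)$-subset of $U_0\setminus F$. This changes at most $2f$ terms, each of norm at most $C\epsilon^2$. The claim follows for $X=\bar X$. In particular, $W=\delta^{-1}\sum_{l\in U}c_l$ has bounded conditional moments.

In general, let $D_l=\|X_{tl}-\bar X_{tl}\|$. Jensen's inequality gives
$$\Big(\delta^{-1}\sum_{l\in U}c_lD_l\Big)^r\le\delta^{-1}\sum_{l\in U}c_l\,W^{r-1}D_l^r.$$
Given $F\cup\{l\}\subseteq U$, the mean of $W^{r-1}D_l^r$ is $O(\epsilon^r)$ by Cauchy–Schwarz. Also,
$$\delta^{-1}\sum_lc_l\,\mathbb P(l\in U\mid F\subseteq U)\le B+f\epsilon^2.$$
This proves (ii).

*(iii) We have $1/N_t\approx1$.* Let $\epsilon_t^2=\max_lP_{tl}/\delta\le\epsilon^2$. The deterministic case of (ii), with $\epsilon_t$ in place of $\epsilon$, shows that every conditional $L^r$ norm of $N_t-1$ is $O(\epsilon_t)$. Hence the conditional probability of $N_t<1/2$ is $O(\epsilon_t^{3r})$. When $t\in U$, we always have $N_t\ge P_{tt}/\delta\ge\epsilon_t^2/B$. Splitting on the event $N_t<1/2$ bounds the conditional $r$-th moment of $1/N_t-1$ by $O(\epsilon_t^r)$.

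Apply these rules forward through (1). All states, and therefore all Jacobians, are $\approx$ their counterparts. Then apply them backward through (5), using (ii) for both rows and columns of $P$. Taking $F=\{i\}$ and $r=2$, the two input gradients at position $i$ differ by $O(\epsilon)$ in $L^2$. Integrate from $\mathrm{emb}_i(1)$ to $\mathrm{emb}_i(a)$. Clipping can only reduce the error. ∎

Conditioning on $|S\setminus\{i\}|$ and summing over $i$ gives, for every $y$,
$$\mathbb E\|G(y_S)-G(y)\|^2\le CsT/j\quad\text{if $S$ is a uniform $j$-subset of $[T]$},\tag{6}$$
$$\mathbb E\|G(y_S)-G(y)\|^2\le Cs\quad\text{if $S$ is uniform among all subsets of $[T]$}.\tag{7}$$
For (7), we used $\mathbb E[1/(1+\mathrm{Bin}(T-1,\tfrac12))]\le2/T$.

> **Lemma 2 (Cost of one prediction).** Let $Y\sim\rho$ and $S\subseteq S'\subseteq[T]\setminus\{i\}$. Let $\mathcal I_i(\rho)$ be the $i$-th term of $\mathcal I(\rho)$. Then
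> $$\mathbb E\,\mathrm{KL}\big(\rho_i(\cdot|Y_{S'})\Vert\pi_i(\cdot|Y_S)\big)\le2\,\mathcal I_i(\rho)+C\,\mathbb E|g_i(\cdot|Y_S)-g_i(\cdot|Y_{-i})|^2.$$

*Proof.* By convexity, it suffices to treat $S'=[T]\setminus\{i\}$. For distributions $\mu,\nu,\pi$ on $[V]$, inequality (2) gives
$$\mathrm{KL}(\mu\Vert\pi)=\mathrm{KL}(\mu\Vert\nu)+\mathbb E_\mu\log\frac\nu\pi\le2\,\mathrm{KL}(\mu\Vert\nu)+\chi^2(\nu\Vert\pi).$$
Take $\mu=\rho_i(\cdot|Y_{-i})$ and $\nu=p_i(\cdot|Y_{-i})$, and apply (4). ∎

### A.2 Proof of the outline bound (Proposition 1)

Let $\sigma$ be a uniform permutation, and let $S_l=\{\sigma_1,\dots,\sigma_l\}$. Tokens outside the outline are conditionally independent. Therefore $q_m=\mathbb E_\sigma q_{m,\sigma}$, where
$$q_{m,\sigma}(y)=\prod_{l=1}^T\pi_{\sigma_l}\big(y_{\sigma_l}\mid y_{S_{\min(l-1,m)}}\big).$$
Expand $\mathrm{KL}(\rho\Vert q_{m,\sigma})$ by the chain rule in the order $\sigma$. By Lemmas 1 and 2, the $l$-th term has mean at most
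$$2\,\mathcal I(\rho)/T+C\beta_{\min(l,m+1)}.\tag{8}$$
Convexity and summation give
$$\mathrm{KL}(\rho\Vert q_m)\le\mathbb E_\sigma\mathrm{KL}(\rho\Vert q_{m,\sigma})\le2\,\mathcal I(\rho)+C(K+sT/m).\tag{9}$$
∎

### A.3 Proof that short traces suffice (Proposition 2)

A *draft* is a run of the thinking phase with $m=T$. Its first $j$ entries form an outline $O_j$, whose law we call $D_j$. For each prompt, define
$$\Phi(y)=\inf_\nu\Big\{\mathcal I(\nu)+\mathbb E_{Y'\sim\nu}\|G(Y')-G(y)\|^2\Big\},$$
where $\nu$ ranges over distributions on responses.

**Step 1: a random draft covers any given response.** We claim that, for every $x$ and $y$, there is a $j$ such that
$$\|G(O_j)-G(y)\|^2\le C_1(\Phi(y)+K)\tag{10}$$
has $D_j$-probability at least $e^{-C_2K}$.

Choose $\nu$ within $1$ of the infimum. If $K+\mathcal I(\nu)\ge T$, then (10) always holds, since its left side is at most $4M^2T$. Otherwise, set
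$$j=\Big\lceil\frac{TK}{K+\mathcal I(\nu)}\Big\rceil\le\frac{2TK}{K+\mathcal I(\nu)}.$$
Let $D_j^\nu$ be the law of the first $j$ entries of $Y'\sim\nu$, revealed in an independent uniform order. Summing (8) over $l\le j$ gives
$$\mathrm{KL}(D_j^\nu\Vert D_j)\le2j\,\mathcal I(\nu)/T+CK\le CK.$$
We have $sT/j\le K+\mathcal I(\nu)$. So (6) and the triangle inequality bound the mean of the left side of (10), under $D_j^\nu$, by $C(\Phi(y)+K)$. For large enough $C_1$, Markov's inequality gives (10) probability at least $1/2$ under $D_j^\nu$. The claim now follows from (3).

**Step 2: a short seed reaches such a draft.** A draft makes $2T$ random choices, each among at most $\max(T,V)$ outcomes. Implement each choice with $w$ fair bits, where $2^w\ge4T\max(T,V)$. An outcome of probability $\pi$ can then be assigned at least $(1-\frac1{4T})2^w\pi$ bit strings. Every draft thus keeps at least half of its probability.

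The draft is now a function of $x$ and of an element of the field $\mathbb F$ of order $2^{2Tw}$. Let $k_0=\lceil\log_2(4e^{C_2K})\rceil$, and enlarge $w$ if needed so that $2Tw\ge k_0$. For independent uniform $\zeta,\zeta'\in\mathbb F$, the elements $\zeta u+\zeta'$, with $u\in\{0,1\}^{k_0}\subseteq\mathbb F$, are uniform and pairwise independent. For fixed $(x,y)$, the expected number of them that yield (10) is at least $2$. By Chebyshev's inequality, at least one does so with probability at least $1/2$.

Take $2^{k_1}$ independent pairs $(\zeta,\zeta')$, where $k_1$ is least such that $2^{k_1}>\log_2(|\mathcal X|V^T)$. By a union bound, some choice of pairs works for every $(x,y)$. Fix that choice.

A trace $z$ specifies a pair, a string $u$ and a length $j$. It uses $k=k_1+k_0+\lceil\log_2T\rceil\le CK$ bits. The ARM reconstructs $O_j$, sets $G^z=G(O_j)$, and samples from
$$\mu^z=\bigotimes_i\operatorname{softargmax}G_i^z.$$
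This is efficient. We let $q=2^{-k}\sum_z\mu^z$. For each prompt and each $y$, some trace $Z(y)$ satisfies
$$\|G^{Z(y)}-G(y)\|^2\le C_1(\Phi(y)+K).\tag{11}$$

**Step 3: $\Phi$ is small on average.** We show that
$$\mathbb E_\rho\Phi(Y)\le3\,\mathcal I(\rho)+Cs.\tag{12}$$
Let $S$ be uniform among all subsets of $[T]$ and independent of $Y\sim\rho$. Obtain $Y''$ from $Y$ by resampling the coordinates in $S$ from their conditional law under $\rho$. Obtain $Y'$ from $Y''$ by resampling the coordinates in $S^c$ in the same way.

Each of $Y,Y'',Y'$ has law $\rho$ and is independent of $S$. Moreover, $Y_{S^c}=Y''_{S^c}$ and $Y''_S=Y'_S$. Four applications of (7) therefore give
$$\mathbb E\|G(Y)-G(Y')\|^2\le Cs.$$

In the definition of $\Phi(Y)$, use the law $\nu$ of $Y'$ given $(Y,S)$. Writing $I$ for mutual information, we have
$$\mathbb E\,\mathcal I(\nu)=\mathcal I(\rho)+\sum_iI(Y_i';Y\mid Y'_{-i},S).$$
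Fix $S$. Since $Y\to Y'_S\to Y'_{S^c}$ is a Markov chain, the terms with $i\notin S$ vanish. For $i\in S$,
$$\begin{aligned}I(Y_i';Y\mid Y'_{-i})&\le I(Y_i',Y'_{S^c};Y\mid Y'_{S\setminus\{i\}})\\&=I(Y_i';Y\mid Y'_{S\setminus\{i\}})\\&=I(Y_i'';Y''_{S^c}\mid Y''_{S\setminus\{i\}})\\&\le\mathbb E\,\mathrm{KL}\big(\rho_i(\cdot|Y''_{-i})\,\Vert\,\pi_i(\cdot|Y''_{S\setminus\{i\}})\big).\end{aligned}$$
The third line holds because $Y''_S$ depends on $Y$ only through $Y_{S^c}$. The fourth holds because the true conditional law minimizes the expected divergence among all predictors based on $Y''_{S\setminus\{i\}}$. By Lemma 2 and (7), the sum over $i$ has mean at most $2\,\mathcal I(\rho)+Cs$. This proves (12).

**Step 4: close logits give close likelihoods.** The trace $Z(Y)$ depends on the response, so we need a bound that is uniform over traces. Fix $\sigma$, write $q_\sigma=q_{T,\sigma}$, and define
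$$\chi_l^z(y)=\chi^2\big(\pi_{\sigma_l}(\cdot|y_{S_{l-1}})\,\Vert\,\mu^z_{\sigma_l}\big),\qquad \Lambda_z(y)=\log\frac{q_\sigma(y)}{\mu^z(y)}-\sum_l\chi_l^z(y).$$
Under $q_\sigma$, the $l$-th factor of $e^{\Lambda_z}$ has conditional mean $(1+\chi_l^z)e^{-\chi_l^z}\le1$. Thus $\mathbb E_{q_\sigma}e^{\Lambda_z}\le1$, and (2) gives
$$\mathbb E_\rho\max_z\Lambda_z\le\mathrm{KL}(\rho\Vert q_\sigma)+k\log2.$$
Since $q(y)\ge2^{-k}\mu^{Z(y)}(y)$, it follows that
$$\mathrm{KL}(\rho\Vert q)\le2k\log2+2\,\mathrm{KL}(\rho\Vert q_\sigma)+\mathbb E_\rho\sum_l\chi_l^{Z(Y)}(Y).$$
By (4), the last sum is at most
$$C\sum_l\big|g_{\sigma_l}(\cdot|Y_{S_{l-1}})-G_{\sigma_l}(Y)\big|^2+C\,\|G(Y)-G^{Z(Y)}\|^2.$$
Average over $\sigma$. By Lemma 1, the first term contributes at most $CK$. By (11) and (12), the second contributes at most $C(\mathcal I(\rho)+K)$. Together with (9), this proves the proposition. ∎

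### A.4 Proof of the comparison of risks (Proposition 3)

First suppose that all layers have span $A$. Fix $x$ and $y$.

**A dominating product measure.** For $\Theta\in[-M,M]^{T\times V}$, let $\mu_\Theta$ be the product measure with logits $\Theta$. For $\tau\in[0,1]$, let $W_\tau$ have independent coordinates with laws $\tau\delta_{y_i}+(1-\tau)\mu_{\Theta,i}$. The map
$$\Theta\mapsto\int_0^1\mathbb E\,G(W_\tau)\,d\tau$$
is continuous from the cube to itself. By Brouwer's theorem, it has a fixed point $\Theta$. Write $\mu=\mu_\Theta$, and let $H$ denote entropy. Differentiating $\mathbb E R(W_\tau)$ in $\tau$ and integrating gives
$$R(y)-\mathbb E_\mu R=\sum_i\sum_a\Theta_i(a)\big(\delta_{y_i}(a)-\mu_i(a)\big)=\log\mu(y)+H(\mu).$$
The log-partition function is at least $\mathbb E_\mu R+H(\mu)$. Hence $p(y)\le\mu(y)$.

**A short description.** Draw $J$ independent copies of $(W_\tau,S)$, where $\tau$ is uniform and $S$ is an independent uniform $j$-subset. Let $\hat\Theta$ be the average of the arrays $G((W_\tau)_S)$. By Lemma 1, for every $i$ and $a$,
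$$\mathbb E|\hat\Theta_i(a)-\Theta_i(a)|\le M/\sqrt J+C\sqrt{s/j}.$$
The second term is absent if $j=T$.

The log-probability of $y_i$ changes by at most the error at $(i,y_i)$ plus $C$ times the average error over $a$. Take $J=\lceil C/\varepsilon^2\rceil$ and $j=\min(T,\lceil Cs/\varepsilon^2\rceil)$. Then some realization satisfies
$$\log\mu_{\hat\Theta}(y)\ge\log p(y)-\varepsilon T.$$
There are at most $\big(\binom TjV^j\big)^J\le(eVA)^{jJ}$ possible tuples of outlines. Let a uniform trace encode such a tuple, with every tuple receiving a code, and let the ARM sample from the corresponding $\mu_{\hat\Theta}$. This uses $k\le C\varepsilon^{-4}s\log(eVA)$ bits and loses at most $k\log2$ further nats.

**Short-range layers.** Divide the positions into consecutive blocks of length $b$. In each short-range layer, replace every row whose support leaves its block by attention to the position itself. At most $2BT/b$ rows change per layer. Column sums are bounded, so induction over the layers shows that the changes in the states have total norm at most $CT/b$. The energy therefore changes uniformly by at most $CT/b$, and $\log p$ by at most twice that. Choose $b=b(B,L,\varepsilon)$ to make the latter at most $\varepsilon T/2$.

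Now regard each block as one token over $[V]^b$, with the concatenated state. The modified short-range layers act inside tokens and are absorbed into the tokenwise maps.

Each remaining layer becomes $b$ layers, one per offset. If $t$ is the position of block $I$ with the given offset, use the pattern $\bar P_{II'}=\sum_{l\in I'}P_{tl}$ and the corresponding convex combination of the messages $\psi_{tl}$. These layers store their averages, and the last one applies the maps $\phi_t$. The new patterns have entries at most $b/A$ and column sums at most $bB$, and they satisfy $\bar P_{II'}\le bB\,\bar P_{II}$. A shorter last block is padded with ignored symbols, and its missing offsets reuse its last row.

The resulting network has span $\max(1,A/b)$. Its depth and bound depend only on $B$, $L$ and $\varepsilon$. Apply the first part with $\varepsilon/2$, and sum out any padding. Conditionals within a block are computed by enumerating its $V^b$ values. ∎

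### A.5 Proof of linear loss below the threshold (Proposition 4)

**The sets.** Let $c=\alpha/(1-\alpha)$, $A=\lceil n^c\rceil$, $N=nA$ and $T=2N$, so that $s=2n$. Fix $d>4(1+c)/\eta$, and draw $E_1,\dots,E_N$ as in Assumption 1. With probability $1-o(1)$, two properties hold:

- **(H1)** Each element of $[n]$ lies in at most $2dA$ sets.
- **(H2)** No nonempty family of at most $n^{1-\eta/2}$ sets has empty symmetric difference.

Property (H1) follows from a Chernoff bound. For (H2), such a family of $u$ sets covers at most $ud/2$ elements. The probability that one exists is at most
$$N^u\Big(\frac{2en}{ud}\Big)^{ud/2}\Big(\frac{ud}{2n}\Big)^{ud}=\Big[N\Big(\frac{eud}{2n}\Big)^{d/2}\Big]^u.$$
The bracket is $O(n^{1+c-\eta d/4})=o(1)$, so the sum over $u$ is $o(1)$.

Fix sets with both properties. Under Assumption 1, enlarge $d$ if needed and also require hardness against circuits of size $\exp(n^{1-\eta/2})$.

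**The energy.** Write $y=(v,w)$ with $v,w\in\{\pm1\}^N$. Split $w$ into $n$ blocks of length $A$, with means $m_1,\dots,m_n$. Let $\theta(u)=3u-4u^3$ for $|u|\le\frac12$, and $\theta(u)=\operatorname{sign}u$ otherwise. With $\tanh\gamma=\frac12$, set
$$f_t(w)=\prod_{b\in E_t}\theta(m_b),\qquad R(v,w)=3A\sum_bm_b^2+\gamma\sum_tv_tf_t(w).$$

This is a one-layer network. A position of $w$ attends uniformly to its own block and outputs $3m_b^2$. Position $t$ of $v$ attends uniformly to itself and to the blocks in $E_t$. It collects the $d$ block means in separate coordinates and outputs $\gamma v_tf_t(w)$. By (H1), the column sums are at most $3$. The layer has span $A$, and its bound depends only on $d$.

Let $\nu(w)\propto\exp(3A\sum_bm_b^2)$. Call a block *weak* if $|m_b|<\frac12$. Under $\nu$, the blocks are independent, and each is weak with probability at most $2^Ae^{3A/4-3A}\le e^{-A}$.

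The marginal of $w$ under $p$ is proportional to $\nu(w)\prod_t\cosh(\gamma f_t(w))$. The product takes its maximum value whenever no block is weak. Hence, for large $n$,
$$p(w)\le2\,\nu(w).\tag{13}$$
Given that no block is weak, the block signs are uniform and $v$ has law $\mathcal N$. Thus the law of $v$ is within $o(1)$ of $\mathcal N$ in total variation. The binary entropy of $1/4$ is less than $\log2-0.1308$, and $n=o(N)$. So, for large $n$,
$$H(v)\le(\log2-0.13)N.$$

**Reduction to prediction.** By padding the trace, take $k=\lfloor s^{1-\eta}\rfloor$. Define
$$F_{z,t}=\mathbb E_q[v_t\mid z,v_{<t}],\qquad\Gamma_z(v)=\frac1N\sum_tv_tF_{z,t}.$$
Then $q(v|z)=2^{-N}\prod_t(1+v_tF_{z,t})\le2^{-N}e^{N\Gamma_z(v)}$. Marginalizing to $v$ gives
$$\mathrm{KL}(p\Vert q)\ge N\big(0.13-\mathbb E_{\mathcal N}\max_z\Gamma_z-o(1)\big).$$
It suffices to prove that $\mathbb E_{\mathcal N}\max_z\Gamma_z\le0.025$ for large $n$.

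**Case (a).** In the network for $z$, recursively replace each attention average by an average over $D$ independent positions drawn from its row. The sampled positions do not depend on the input. For every input, the mean error at layer $\ell$ satisfies
$$\mathrm{err}_\ell\le C'\big(\mathrm{err}_{\ell-1}+D^{-1/2}\big),\qquad\mathrm{err}_0=0,$$
where $C'$ depends only on $B'$. Each sampled output reads at most $J=(D+1)^{L'}$ earlier tokens.

Apply $\tanh(\cdot/2)$ to the output and average over the sampling. For a large constant $D$, this yields a polynomial $\bar F_{z,t}(v_{<t})$ of degree at most $J$. It takes values in $[-1,1]$ and is uniformly within $0.02$ of $F_{z,t}$.

Define $\bar\Gamma_z$ from $\bar F_{z,t}$ in the same way as $\Gamma_z$. Under the uniform law, $N\bar\Gamma_z$ is a sum of martingale differences bounded by $1$. Azuma's inequality therefore gives $\mathbb E\,\bar\Gamma_z^{2k}\le(C_0k/N)^k$, with $C_0$ absolute.

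The polynomial $\bar\Gamma_z^{2k}$ has degree at most $2k(J+1)\le n^{1-\eta/2}$. By (H2), every nonconstant multilinear monomial of at most this degree has mean zero under $\mathcal N$. The same moment bound thus holds under $\mathcal N$, and
$$\mathbb E_{\mathcal N}\max_z|\bar\Gamma_z|\le\big(2^k(C_0k/N)^k\big)^{1/2k}=o(1).$$
Hence $\mathbb E_{\mathcal N}\max_z\Gamma_z\le0.02+o(1)$.

**Case (b).** A circuit of size $\exp(O(n^{1-\eta}))$ can enumerate all traces and approximate $\max_z\Gamma_z$ to within $0.002$. Let it accept if the result exceeds $0.01$. Under the uniform law, it accepts with probability at most $2^ke^{-\Omega(N)}=o(1)$, by Azuma's inequality. By the hardness of the chosen sets, it accepts under $\mathcal N$ with probability at most $0.01+o(1)$. Since $\Gamma_z\le1$, we obtain $\mathbb E_{\mathcal N}\max_z\Gamma_z\le0.022+o(1)$. ∎

### A.6 Proof of the error floor (Proposition 5)

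Use the network of Appendix A.5, but let the first $N$ embeddings read a prompt $x\in\{\pm1\}^N$ and ignore their tokens. Draw $X$ from the marginal law of $v$ in that appendix. Then $(X,w)$ has the joint law that $(v,w)$ had there.

Say that $w$ *fits* $x$ if $\sum_tx_tf_t(w)\ge0.3N$. A polynomial-size circuit can check this.

**Uniform prompts have no fit.** The sum is multilinear in the variables $\theta(m_b)\in[-1,1]$, so its maximum is attained at a sign vector. By Hoeffding's inequality and a union bound, a uniform $x$ admits a fit with probability at most $2^ne^{-0.045N}=o(1)$.

**The EBM almost always fits.** By (13), the probability that at least $n/(20d)$ blocks are weak is at most $2^{n+1}e^{-N/(20d)}$. Outside this event, (H1) shows that at most $N/10$ of the sets contain a weak block.

Given $w$, the terms $X_tf_t(w)$ are independent with means $f_t\tanh(\gamma f_t)\ge0$. The mean is $1/2$ when $|f_t|=1$. Outside the event above, their sum thus has mean at least $0.45N$. By Hoeffding's inequality, the overall probability of not fitting is at most $e^{-2aN}$, for some $a=a(d)>0$ and large $n$. Therefore, for all prompts outside a set of probability $e^{-aN}$,
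$$p(\text{no fit}\mid x)\le e^{-aN}.$$

**A good sampler gives a distinguisher.** Let $\kappa=s^{1-\eta}$. We apply Markov's inequality and (3) in each direction.

- If $\mathbb E_X\mathrm{KL}(p\Vert q)\le\kappa$, then $q(\text{fit}\mid x)\ge e^{-4\kappa}/4$ on a set of prompts of probability at least $\frac12-o(1)$.
- If $\mathbb E_X\mathrm{KL}(q\Vert p)\le aN/10$, then $q(\text{fit}\mid x)\ge\frac12$ on such a set.

In either case, run the sampler $\lceil4e^{4\kappa}\rceil$ times and accept if some output fits. For large $n$, this test accepts with probability at least $0.3$ under $\mathcal N$, and with probability $o(1)$ under the uniform law. Fixing its random bits gives a distinguishing circuit of size $\exp(O(n^{1-\eta}))$. This contradicts the hardness of the chosen sets. Both inequalities follow, with $c'=a/20$. ∎
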